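# Energy-Constrained Distributed Classification With Correlated Sensors: The Worst-Case Price of Allocating Bits by Relevance

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study binary classification from separately encoded sensors with equal priors and known Gaussian class distributions that share an arbitrary covariance. We ask how much energy can be lost by assigning bits to sensors according to their relevance. The answer depends on the dynamic range $\kappa$, the ratio of a sensor's power to its private noise. We first prove a converse for all one-way block codes and show that any such code of energy $E$ is matched, up to an additive risk $\varepsilon$, by $\lceil160\kappa E/\varepsilon^4\rceil$ comparators and a linear fusion rule. We then show that the factor $\kappa$ is necessary up to logarithms. We construct arrays on which a linear block code has vanishing risk with $O(\log^5\kappa)$ bits per decision in total. On these arrays, risk $1/4$ requires $\Omega(\kappa/\log^6\kappa)$ sensors under any selection rule, even an adaptive one that reads unquantized values. It also requires that many bits under Berger–Tung coding with Gaussian test channels or Krithivasan–Pradhan lattice coding. The arrays are built from holomorphic sections on hyperbolic surfaces.**

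***Index Terms*—Energy-constrained classification, sensor selection, distributed source coding, correlated noise, Riemann surfaces.**

## I. Introduction

A dense sensor array, such as a neural recording system, often serves a single decision under a tight energy budget. A natural design principle is to spend that budget on the sensors that matter most for the decision. Mahzoon, Li, Li, and Grover [1] made this principle quantitative for Gaussian classes with conditionally independent sensors. They replaced on/off sensor selection by a graded allocation of bits based on Fisher scores. Their bounds are achievability results, and they list correlated measurements among the directions left open.

Correlation changes what a sensor is for. A sensor may be valuable only because it helps cancel interference at other sensors. One may still hope that, with a suitable definition of relevance, choosing sensors and resolutions is nearly all there is to do. This paper determines, up to logarithmic factors, how far that hope can be from the truth.

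We assume two equally likely Gaussian classes with known parameters and a common covariance. Each sensor carries independent noise that makes up at least a fraction $1/\kappa$ of its power. Our results are the following.

(i) *Relevance loses at most a factor $O(\kappa)$.* For a fixed additive slack in risk, flash converters allocated by an $\ell_1$-penalized discriminant match any one-way block code at $O(\kappa)$ times its energy. The bound does not depend on the number of sensors or on the blocklength (Theorem 1).

(ii) *Relevance can lose a factor $\kappa/\mathrm{polylog}\,\kappa$.* On suitably constructed arrays, polylogarithmically many bits per decision suffice. Sensor selection and the Gaussian quantize-and-bin strategies of Section II-B both cost $\kappa/\mathrm{polylog}\,\kappa$ (Theorem 2). With another choice of parameters, the two costs are $O(\log^3M)$ and $M^{\Omega(1)}$ for an array of $M$ sensors.

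The code in (ii) is simple. Each sensor forms one complex weighted sum of its samples over a block and quantizes it. Different sensors use different weights, chosen so that the fusion center can cancel the interference and separate all the labels at once. The difficulty is to find an array that admits such weights although no small set of its sensors can cancel the interference, even approximately.

Selection and bit allocation under correlated noise have been studied as design problems; see, e.g., [2], [3]. In source coding, Berger–Tung coding [4] with Gaussian test channels is optimal for the quadratic Gaussian CEO problem with independent noises [5]. For linear functions of correlated sources, Krithivasan and Pradhan [6] improved on it with lattices, following Körner and Marton [7]. For two encoders, known schemes come within a bounded number of bits of the optimum [8], [9]. We go beyond these works in two ways:

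- Our converse holds for any number of encoders and any covariance of dynamic range $\kappa$. It is matched within $O(\kappa)$, at fixed risk slack, by a strategy of blocklength one.
- With many encoders, the sum rates of Gaussian Berger–Tung coding and of [6] can both exceed the optimum by a factor nearly linear in $\kappa$. This happens at a fixed risk, and also at a fixed mean-squared error (Remark 2). We know of no earlier gap that is polynomial in the dynamic range.

Several ideas come from elsewhere. Revealing a variable that makes the sensors conditionally independent is a standard converse technique [10], as is deriving strong data processing from a transportation inequality [11]. The comparator strategy uses Maurey's sampling argument [12]. Over finite fields, coordinatewise products of codes underlie algebraic-geometric secret sharing [13] and private retrieval [14], and amortized downloads are studied in [15]. Here the field is real, the storage is fixed by nature, and exact linear independence is not enough because approximate cancellation must be ruled out. For that we adapt the method of Nicola and Tilli [16] and Kulikov [17] for bounding the concentration of holomorphic functions.

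Section II gives the model. Section III states both theorems and proves the first. Section IV constructs the array and proves the second. Section V discusses limitations. The converse and the geometric lemma are proved in the appendices.

## II. Notation and Problem Statement

The labels $C_t\in\{-1,1\}$ are uniform. Given $C_t$, the data point $X^{(t)}\in\mathbb R^M$ has distribution $\mathcal N(C_t\mu,\Sigma)$. The pairs $(C_t,X^{(t)})$ are independent over time.

In a *block code* of length $n$, sensor $i$ maps $X_i^{(1)},\dots,X_i^{(n)}$ to a message $U_i$ with at most $2^{nR_i}$ values. There is no feedback. The fusion center estimates all $n$ labels from the messages, and the *risk* is $P_e=\frac1n\sum_t\Pr(\widehat C_t\ne C_t)$.

We write $Q$ for the standard Gaussian tail and $u\circ u'$ for the coordinatewise product. The letters $K$ and $c$ denote positive absolute constants that may change from line to line.

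### A. Energy Models and Dynamic Range

*Definition 1 (Energy):* The energy of a code is $\sum_iR_i$ in the Linear Model and $\sum_i(2^{R_i}-1)$ in the Exponential Model.

These are the models of [1], with the fixed idle cost $M$ subtracted from the second. In both, energy at most $E$ implies $(\ln2)\sum_iR_i\le E$.

*Definition 2 (Dynamic range):* An array has dynamic range at most $\kappa$ if, after rescaling each sensor,
$$\mu_i^2+\Sigma_{ii}\le1\ \text{ for all } i,\qquad \Sigma\succeq I/\kappa. \tag{1}$$

We always use this scaling. For the independent sensors of [1], one can take $\kappa=1+\max_i\mu_i^2/\sigma_i^2$. From (1),
$$\mathbb E e^{\lambda X_i}=\cosh(\lambda\mu_i)\,e^{\lambda^2\Sigma_{ii}/2}\le e^{\lambda^2/2}\quad\text{for all real }\lambda. \tag{2}$$

### B. Relevance-Based Strategies

We compare block codes with three families of strategies.

*Definition 3 (Comparator strategy):* A strategy with $s$ comparators fixes sensors $i_1,\dots,i_s$, with repetition allowed, and thresholds $\tau_1,\dots,\tau_s$. It classifies each data point by thresholding a weighted sum of the bits $1\{X_{i_k}>\tau_k\}$.

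A sensor with $s_i$ comparators has $s_i+1$ possible outputs, so the energy is at most $s$ in both models.

*Definition 4 (Selection strategy):* For each data point, the fusion center reads exact sensor values one at a time. The next sensor and the decision to stop may depend on earlier values and on independent randomness. The cost is the expected number of sensors read.

This family includes comparator strategies. It also includes any per-sample polling protocol in which each polled sensor sends at least one bit.

*Definition 5 (Gaussian binning strategy):* The sensors in use are split into disjoint groups $\mathcal G_l$. The fusion center receives
$$V_l=\sum_{i\in\mathcal G_l}(h_iX_i+\widetilde N_i),$$
where the $h_i$ are real weights and the $\widetilde N_i\sim\mathcal N(0,q_i)$, $q_i>0$, are independent quantization noises. The cost in bits is
$$I(X;V)+\tfrac12\sum_l|\mathcal G_l|\log_2|\mathcal G_l|. \tag{3}$$
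Time sharing is allowed, with cost and risk averaged.

With singleton groups, this is the Gaussian quantization model behind the allocations of [1], charged only the Berger–Tung sum rate.

General groups cover the lattice scheme of [6]. That scheme charges sensor $i\in\mathcal G_l$ the rate $\frac12\log_2((v_l+\bar q_l)/q_i)$. Here $\bar q_l=\sum_{i\in\mathcal G_l}q_i$, and $v_l$ is the error in linearly predicting $\sum_{i\in\mathcal G_l}h_iX_i$ from the earlier $V$'s. The total is at least (3), by the AM–GM inequality and the bound $I(X;V)\le\sum_l\frac12\log_2(1+v_l/\bar q_l)$.

## III. Energy-Risk Tradeoffs for Correlated Sensors

### A. Relevance Loses at Most a Factor $O(\kappa)$

*Theorem 1:* Consider an array of dynamic range at most $\kappa$ and a block code with risk $P_e$ and energy at most $E>0$ in either model. For every $\varepsilon\in(0,1/2]$, some strategy with at most $\lceil160\kappa E/\varepsilon^4\rceil$ comparators has risk at most $P_e+\varepsilon$.

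Both halves of the proof use the following quantity, defined for $b>0$:
$$d(b)=\min_{\|\nu-\mu\|_\infty\le b}\sqrt{\nu^T\Sigma^{-1}\nu}=\max_{w^T\Sigma w\le1}\big(w^T\mu-b\|w\|_1\big). \tag{4}$$
The equality is the minimax theorem for the bilinear form $w^T\nu$.

*Lemma 1 (Converse):* Under the assumptions of Theorem 1, for all $b>0$ and $\theta\in(0,1)$,
$$P_e\ge Q\Big(\frac{d(b)}{\sqrt{1-\theta}}\Big)-b\sqrt{\frac{\kappa E}{\theta}}.$$

*Proof overview:* A genie reveals a version of the data with means $\pm\nu$ and slightly less private noise. What remains at each sensor is a weak signal in independent noise, so each transmitted bit adds little information. The details are in Appendix A.

*Lemma 2 (Achievability):* Under (1), for all $b>0$ and integers $s\ge1$, some strategy with at most $s$ comparators has risk at most $Q(d(b))+5/(b^2s)$.

*Proof:* If $d(b)=0$, a constant decision suffices. Otherwise let $w$ attain the maximum in (4), so that $w^T\Sigma w=1$.

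Let $\tau$ have density $\frac12e^{-|\tau|}$, and put
$$\xi(x,\tau)=2e^{|\tau|}\big(1\{x>\tau\}-1\{\tau<0\}\big).$$
Direct integration gives $\mathbb E_\tau\xi=x$ and $\mathbb E_\tau\xi^2=2(e^{|x|}-1)$. By (2), $\mathbb E\,\xi(X_i,\tau)^2\le2(2\sqrt e-1)<5$.

Draw $s$ independent pairs $(i_k,\tau_k)$, with $\Pr(i_k=i)=|w_i|/\|w\|_1$ and $\tau_k$ an independent copy of $\tau$. Set
$$S=\frac{\|w\|_1}{s}\sum_k\operatorname{sign}(w_{i_k})\,\xi(X_{i_k},\tau_k).$$
Then $\mathbb E[S\mid X]=w^TX$ and $\mathbb E(S-w^TX)^2\le5\|w\|_1^2/s$.

The rule $\operatorname{sign}S$ errs only if $Cw^TX\le b\|w\|_1$ or $|S-w^TX|\ge b\|w\|_1$. The first event has probability $Q(d(b))$. The second has probability at most $5/(b^2s)$. Some fixed choice of the pairs does at least as well as the average. ∎

*Proof of Theorem 1:* Take $\theta=\varepsilon$ and $b=\varepsilon^{3/2}/(4\sqrt{\kappa E})$. Since $x|Q'(x)|\le1/4$, for $x\ge0$ we have
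$$Q(x)-Q\big(x/\sqrt{1-\varepsilon}\big)\le\tfrac18\ln\tfrac1{1-\varepsilon}\le\varepsilon/4.$$
Lemma 1 therefore gives $Q(d(b))\le P_e+\varepsilon/2$. For $s\ge160\kappa E/\varepsilon^4$, the last term in Lemma 2 is at most $\varepsilon/2$. ∎

*Remark 1:* The proof supplies a notion of relevance for correlated sensors. It is $|w_i|$, where $w$ solves the convex program (4). When $\kappa$ is bounded, this allocation is optimal within a constant factor at any fixed risk slack.

### B. Relevance Can Lose Nearly a Factor $\kappa$

*Theorem 2:* Let $\kappa$ exceed an absolute constant, and let $1/\ln\kappa\le\delta\le1/8$. There is an array of $M\le\kappa^{K/\delta}$ sensors, with dynamic range at most $\kappa$, for which the following hold.

(a) Some block code has risk at most $1/\kappa$ and energy at most $K\delta^{-2}\ln^3\kappa$ in both models.

(b) Every selection strategy and every Gaussian binning strategy with risk at most $1/4$ has cost at least $c\,\delta^3\kappa^{1-4\delta}/\ln^3\kappa$.

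For $\delta=1/\ln\kappa$, the two costs are $O(\ln^5\kappa)$ and $\Omega(\kappa/\ln^6\kappa)$. The construction has $M\ge\kappa$, so for $\delta=1/8$ they are $O(\ln^3M)$ and $M^{\Omega(1)}$. Combining the first choice with Theorem 1 at $\varepsilon=1/8$ gives the worst-case price.

*Corollary 1:* Let $\Lambda(\kappa)$ be the least factor with the following property. On every array of dynamic range at most $\kappa$, if a block code of energy at most $E$, with $E\ge1$, has risk at most $1/8$, then at most $\Lambda(\kappa)E$ comparators achieve risk at most $1/4$. For large $\kappa$,
$$c\,\kappa/\ln^{11}\kappa\le\Lambda(\kappa)\le K\kappa.$$
The same bounds hold with selection strategies in place of comparator strategies.

Theorem 2 rests on the following lemma. Distances are Euclidean.

*Lemma 3 (Products that stay far from sparse vectors):* For $\kappa,\delta$ as in Theorem 2, there are an integer $M\in[\kappa,\kappa^{K/\delta}]$, a complex subspace $\mathcal U\subset\mathbb C^M$, and a real subspace $\mathcal W\subset\mathbb R^M$ such that:

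- (P1) $\alpha:=\dim\mathcal U/M\ge c\delta/\ln\kappa$.
- (P2) $\operatorname{Re}(u\circ u')\in\mathcal W$ for all $u,u'\in\mathcal U$.
- (P3) Every standard basis vector has squared distance at least $1/2$ from $\mathcal W$.
- (P4) Every $w\in\mathbb R^M$ with $s\le\kappa$ nonzero entries satisfies
$$\|w\|_1^2\le K\delta^{-2}\kappa^{4\delta}(\ln\kappa)\,s\,\operatorname{dist}(w,\mathcal W)^2.$$

*Proof overview:* We place the sensors on a hyperbolic surface of genus $g$. The space $\mathcal U$ consists of sampled sections of a line bundle of degree $\beta(g-1)$, and $\mathcal W$ consists of sampled sections of its square.

For $\beta>1$, the Riemann–Roch theorem makes $\mathcal U$ large. On the other hand, a section of the square cannot decay on average faster than $e^{-\beta r}$ with distance $r$, while area grows like $e^r$. For $\beta$ near $1$, it therefore cannot concentrate on few sensors. We take $\beta\approx1+\delta/4$. The full proof is in Appendix B.

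## IV. The Array and Its Code

This section proves Theorem 2 from Lemma 3.

### A. The Array

Let $H$ be an $M\times\alpha M$ matrix whose columns are an orthonormal basis of $\mathcal U$, and let $r_i^T$ be its rows. For signs $\varsigma\in\{-1,1\}^M$, define
$$T=H^T\operatorname{diag}(\varsigma)H=\sum_i\varsigma_ir_ir_i^T.$$
Transposes here are not conjugated. All singular values of $T$ are at most $1$. For independent uniform signs,
$$\mathbb E\|T\|_F^2=\sum_i\|r_i\|^4\ge\alpha^2M.$$

Fix signs with $\|T\|_F^2\ge\alpha^2M$. Let $\sigma_1,\dots,\sigma_n$ be the singular values with $\sigma_t^2\ge\alpha/2$. The others contribute at most $\alpha^2M/2$ to $\|T\|_F^2$, so
$$n\ge\alpha^2M/2. \tag{5}$$

Let $P_1$ and $P_2$ hold the corresponding left and right singular vectors, and put $D=H\overline{P_1}$ and $B=HP_2$. These $M\times n$ matrices have orthonormal columns in $\mathcal U$. In particular, their rows have norm at most $1$. They satisfy
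$$D^T\operatorname{diag}(\varsigma)B=\operatorname{diag}(\sigma_1,\dots,\sigma_n). \tag{6}$$

With $\Pi$ the orthogonal projection onto $\mathcal W^\perp$, the array is
$$\Sigma=\tfrac12\Pi+\tfrac1\kappa I,\qquad\mu=a\varsigma,\qquad a^2=\frac{16\ln\kappa}{\alpha\kappa}. \tag{7}$$
By (P1), $a^2\le1/4$ for large $\kappa$, so (1) holds. Also $\Sigma\preceq I$, and (P3) gives $\Sigma_{ii}\ge1/4$. We may write
$$X^{(t)}=C_t\mu+Z^{(t)}+\kappa^{-1/2}N^{(t)},$$
where $Z^{(t)}\in\mathcal W^\perp$ is the interference and $N^{(t)}$ is standard Gaussian.

### B. The Code: Proof of Part (a)

Sensor $i$ forms the single number
$$Y_i=\sum_{t=1}^nB_{it}X_i^{(t)}.$$
It rounds the real and imaginary parts to the nearest points of $\kappa^{-2}\mathbb Z\cap[-\kappa,\kappa]$ and sends the result $Y_i+\zeta_i$. Both parts of $Y_i$ obey the bound in (2), so $\mathbb E|\zeta_i|^2\le K\kappa^{-4}$.

The fusion center estimates $C_t$ by the sign of
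$$S_t=\operatorname{Re}\sum_iD_{it}(Y_i+\zeta_i)=\sum_{t'}\big\langle\operatorname{Re}(D_t\circ B_{t'}),X^{(t')}\big\rangle+\operatorname{Re}(D^T\zeta)_t,$$
where $D_t$ and $B_{t'}$ denote columns. There are four contributions to $S_t$.

1. The interference contributes zero, by (P2).
2. The labels contribute $a\sigma_tC_t$, by (6). Here $a\sigma_t\ge2\lambda$, with $\lambda=\sqrt{2\ln\kappa/\kappa}$.
3. The private noise contributes a centered Gaussian of variance at most $\kappa^{-1}\sum_i|D_{it}|^2\sum_{t'}|B_{it'}|^2\le\kappa^{-1}$.
4. The rounding term has mean square at most $K\kappa^{-4}M/n\le K\alpha^{-2}\kappa^{-4}$ on average over $t$.

An error requires the third or the fourth contribution to reach $\lambda$ against the label. Hence, for large $\kappa$,
$$P_e\le Q\big(\sqrt{2\ln\kappa}\big)+K\alpha^{-2}\kappa^{-4}/\lambda^2\le1/\kappa.$$

Each sensor has rate $R_i=2\log_2(2\kappa^3+1)/n$. By (5) and (P1),
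$$\sum_iR_i\le K\alpha^{-2}\ln\kappa\le K\delta^{-2}\ln^3\kappa.$$
Since $n\ge\alpha^2\kappa/2$, we have $R_i\le1$ and so $2^{R_i}-1\le R_i$. This proves (a) in both models. ∎

### C. The Lower Bounds: Proof of Part (b)

We have $|w^T\mu|\le a\|w\|_1$ and $w^T\Sigma w\ge\frac12\operatorname{dist}(w,\mathcal W)^2$. By (P1) and (P4), every $w$ with at most $s\le\kappa$ nonzero entries satisfies
$$(w^T\mu)^2\le\Gamma s\,w^T\Sigma w,\qquad\Gamma=K\delta^{-3}\kappa^{4\delta-1}\ln^3\kappa. \tag{8}$$
We take the constant large enough that $\Gamma\ge a^2\ge1/\kappa$. It remains to show that risk at most $1/4$ requires cost at least $c/\Gamma$.

*1) Selection strategies:* For a set $A$ of sensors, let $F(A)=\mu_A^T\Sigma_{AA}^{-1}\mu_A$. This is the maximum of $(w^T\mu)^2/w^T\Sigma w$ over $w$ supported on $A$. Thus $F(A)\le\Gamma|A|$ whenever $|A|\le\kappa$.

Take a strategy of cost $E$ and force it to stop after $\lfloor\kappa\rfloor$ readings. This changes its risk by at most $E/\kappa\le\Gamma E$.

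Suppose the set $A$ has been read and sensor $i$ is read next. Given the history, $X_i$ is Gaussian with the same variance under both labels. By the Schur complement formula, the divergence between its two conditional laws is $2(F(A\cup\{i\})-F(A))$ nats. By the chain rule, the divergence between the two laws of the whole transcript is
$$2\,\mathbb E[F(A_{\rm final})\mid C=1]\le4\Gamma E.$$
Pinsker's inequality shows that the original strategy has risk at least $\frac12-\frac12\sqrt{2\Gamma E}-\Gamma E$. This exceeds $1/4$ if $\Gamma E\le1/32$.

*2) Gaussian binning strategies:* First consider a fixed configuration of cost $E$. Put $t_i=h_i^2/q_i$ if $\{i\}$ is a group, and $t_i=0$ otherwise. Let $\Theta=\operatorname{diag}(t_i)$. For any $0\preceq\Sigma\preceq I$,
$$\log\det(I+\Theta^{1/2}\Sigma\Theta^{1/2})\ge\sum_i\Sigma_{ii}\log(1+t_i). \tag{9}$$

To see this, note that the left side is concave in $\Sigma$ and the right side is linear. It is therefore enough to check projections $\Sigma=PP^T$ with $P^TP=I$. Choose the columns $p_j$ of $P$ to diagonalize $P^T\Theta P$. The left side is then $\sum_j\log(1+p_j^T\Theta p_j)$, and Jensen's inequality gives (9).

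Since $C\to X\to V$ is a Markov chain, $I(X;V)\ge I(X;V\mid C)$. Keeping only the singleton groups and using (9) with $\Sigma_{ii}\ge1/4$, we get
$$I(X;V)\ge\tfrac18\sum_i\min(1,t_i)\ \text{ bits}.$$
Let $A$ consist of the sensors with $t_i\ge1$ and those in groups of size at least two. By (3),
$$|A|+\sum_{i\notin A}t_i\le8E. \tag{10}$$

Assume first that $8E\le\kappa$. Given $C$, the vector $V$ is Gaussian with a covariance that does not depend on $C$. An optimal test therefore thresholds a linear statistic of $V$, which we scale to have conditional variance one. This statistic is $w^TX$ plus independent noise.

Write $w=w'+w''$, with $w'$ supported on $A$ and $w''$ supported off $A$. Then $w''$ vanishes wherever $t_i=0$, and
$$w^T\Sigma w\le1,\qquad\sum_{i:\,t_i>0}(w_i'')^2/t_i\le1.$$
It follows that $\|w''\|_2\le1$, and by (10) that $\|w''\|_1\le\sqrt{8E}$. Since $\Sigma\preceq I$, we also get $(w')^T\Sigma w'\le4$. By (8),
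$$|w^T\mu|\le2\sqrt{8\Gamma E}+a\sqrt{8E}\le9\sqrt{\Gamma E}. \tag{11}$$

The risk is therefore at least $Q(9\sqrt{\Gamma E})\ge\frac12-4\sqrt{\Gamma E}$. If $8E>\kappa$, the last expression is negative, so it is a lower bound in every case. It is convex in $E$ and so survives time sharing. Risk at most $1/4$ thus requires $\Gamma E\ge1/256$. This completes the proof of Theorem 2. ∎

*Remark 2 (Quadratic distortion):* Replace $C_t$ by a standard Gaussian source to be estimated in mean square. This is a Gaussian CEO problem with correlated noises. In Section IV-B, the estimate $S_t/(a\sigma_t)$ has average squared error at most $1/\ln\kappa$, at the same energy.

For a Gaussian binning configuration with $8E\le\kappa$, (11) bounds the squared error below by $1/(1+81\Gamma E)\ge1-81\Gamma E$. The linear bound is trivial for $8E>\kappa$ and survives time sharing. Squared error $1/2$ therefore also costs at least $c/\Gamma$.

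## V. Discussions and Conclusions

At a fixed slack in risk, allocation by relevance is within a constant factor of optimal for every array of bounded dynamic range. As the dynamic range grows, its worst-case loss grows as $\kappa^{1-o(1)}$. In the array (7), all sensors have the same Fisher score up to a constant factor, and the efficient code gives them all the same rate. The saving comes from how each sensor combines its samples over time.

The results have several limits. They determine a worst-case ratio and do not give the exact energy-risk function of a given array. The arrays of Theorem 2 are specially constructed, and we make no claim that recorded neural data behave like them. The code needs a multiply-accumulate operation at each sensor. As in [1], energy is charged on the average rate, so neither this arithmetic nor the peak converter resolution is charged separately. We have also assumed that the parameters are known.

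Two questions remain open. One is whether Theorem 2(b) extends to Berger–Tung coding with arbitrary non-Gaussian auxiliary variables. The other is whether local correlations on a planar array force a much smaller loss, since our construction relies on the exponential growth of hyperbolic area.

## Appendix A: Proof of Lemma 1

Information is measured in nats in this appendix.

*Claim:* Let $C^n$ have independent $\pm1$ entries with arbitrary biases, and let $V=aC^n+N^n$ with $N^n$ standard Gaussian. Then every finite-valued function $U$ of $V$ satisfies $I(C^n;U)\le2a^2H(U)$.

This is immediate if $a^2\ge1/2$, so assume $a^2<1/2$. The density $e^{-\Psi}$ of $V$ satisfies
$$\nabla^2\Psi(v)=I-a^2\operatorname{Cov}(C^n\mid V=v)\succeq I/2.$$
We use Talagrand's inequality for strongly log-concave measures [18]: if $\nabla^2\Psi\succeq\lambda I$, then $W_2^2(P',P_V)\le(2/\lambda)\,\mathrm{KL}(P'\|P_V)$ for every law $P'$.

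The posterior $P_{C^n|v}$ is the prior tilted by $e^{a\langle v,\cdot\rangle}$, and its log-partition function has Hessian at most $a^2I$. Hence
$$\mathrm{KL}(P_{C^n|v'}\|P_{C^n|v})\le a^2\|v-v'\|^2/2.$$
Average this over an optimal coupling of $P_{V|U=u}$ and $P_V$. Joint convexity of divergence gives
$$\mathrm{KL}(P_{C^n|U=u}\|P_{C^n})\le2a^2\,\mathrm{KL}(P_{V|U=u}\|P_V).$$
Averaging over $u$ proves the claim.

Now let $\nu$ attain the minimum in (4), and put $\Sigma_0=\Sigma-(\theta/\kappa)I\succeq(1-\theta)\Sigma$. Realize the data as
$$X^{(t)}=G^{(t)}+C_t(\mu-\nu)+\sqrt{\theta/\kappa}\,N^{(t)},$$
where $G^{(t)}\sim\mathcal N(C_t\nu,\Sigma_0)$ given $C_t$, and $N^{(t)}$ is independent standard Gaussian noise.

Condition on $G=(G^{(1)},\dots,G^{(n)})$. The labels remain independent. The message $U_i$ is now a function of $a_iC^n+N_i^n$, where $a_i^2=(\mu_i-\nu_i)^2\kappa/\theta\le b^2\kappa/\theta$. The messages are independent given $(C^n,G)$. With $U=(U_1,\dots,U_M)$, the claim gives
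$$\sum_tI(C_t;U\mid G)\le I(C^n;U\mid G)\le\sum_iI(C^n;U_i\mid G)\le\frac{2b^2\kappa}{\theta}\,nE.$$

Compare the law of $(C_t,G,U)$ with the law that has the same marginals of $(C_t,G)$ and $(U,G)$ but makes $C_t$ and $U$ independent given $G$. Under the second law, every decision has error at least
$$Q\big(\sqrt{\nu^T\Sigma_0^{-1}\nu}\big)\ge Q\big(d(b)/\sqrt{1-\theta}\big).$$
By the inequalities of Pinsker and Jensen, the total variation distance between the two laws averages at most $b\sqrt{\kappa E/\theta}$ over $t$. ∎

## Appendix B: Proof of Lemma 3

We use two published facts.

- For every $\rho\ge1$ there is a compact Riemann surface of genus $2\le g\le e^{K\rho}$ whose metric of curvature $-1$ has injectivity radius greater than $\rho$. This follows from the congruence surfaces of Buser and Sarnak [19]. Their shortest closed geodesics have length at least $\frac43\ln g-O(1)$, and their genera grow like the cubes of the primes. The area of the surface is $4\pi(g-1)$.
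- A holomorphic line bundle of degree $k$ on such a surface has at least $k-g+1$ independent holomorphic sections (Riemann–Roch). It also carries a Hermitian metric of constant curvature [20].

Set
$$\gamma=\frac{\delta}{64},\qquad\rho=\frac{\ln(8\kappa)}{\gamma},\qquad m=\lceil5\log_2\kappa\rceil,\qquad p=\frac1{1+\delta}.$$
Take a surface $\mathcal X$ for this $\rho$. It contains an embedded ball of radius $\rho$, so $g\ge\kappa^2$.

Take a line bundle $L$ of degree $k=g-1+\lfloor\delta(g-1)/4\rfloor$ with a constant-curvature metric. Put $\beta=k/(g-1)\in[1,1+\delta/4]$.

Below, $f$ denotes a holomorphic section of $L\otimes L$, and $|f|$ is its pointwise norm. This bundle has degree $2k$, so away from the zeros of $f$,
$$\Delta\ln|f|=-\frac{2\pi\cdot2k}{4\pi(g-1)}=-\beta. \tag{12}$$
On the Poincaré disc, $\Delta\ln(1-|z|^2)=-1$. Thus, for any holomorphic covering map $\pi$ from the disc to $\mathcal X$, there is a holomorphic function $\Phi$ with
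$$|f(\pi(z))|=|\Phi(z)|\,(1-|z|^2)^\beta. \tag{13}$$
Since $|\Phi|^p$ is subharmonic, every $x\in\mathcal X$ satisfies
$$|f(x)|^p\le K\int_{B(x,1)}|f|^p. \tag{14}$$

*Step 1: The sensors.* Let $x_1,\dots,x_J$ be a maximal $1/4$-separated set in $\mathcal X$. Comparing areas gives $cg\le J\le Kg$.

For each $j$, choose a covering map $\pi_j$ with $\pi_j(0)=x_j$. Take the images under $\pi_j$ of $m$ equally spaced points on $|z|=1/4$. These images lie within distance $1$ of $x_j$. Put two sensors at each image, and call these $2m$ sensors cluster $j$. Then $M=2mJ$ lies in $[\kappa,\kappa^{K/\delta}]$.

At each such point $y$, choose a unit-norm linear functional $\ell$ on the fiber $L_y$. Give the two sensors at $y$ the functionals $\ell$ and $e^{\mathrm i\pi/4}\ell$. Writing $y_i$ and $\ell_i$ for the position and functional of sensor $i$, define
$$\mathcal U=\big\{(\ell_i(u(y_i)))_i:\ u\text{ a holomorphic section of }L\big\},$$
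$$v(f)_i=\operatorname{Re}\,(\ell_i\otimes\ell_i)(f(y_i)),\qquad\mathcal W=\{v(f)\}.$$

Property (P2) follows by taking $f=u\otimes u'$. The squares of the two entries of $v(f)$ at a point $y$ sum to $|f(y)|^2$. We write $\|\cdot\|_{(j)}$ for the Euclidean norm on cluster $j$.

*Step 2: A sampling inequality.* If $x$ is within distance $1/4$ of $x_j$, then
$$|f(x)|\le4m^{-1/2}\|v(f)\|_{(j)}+12\cdot2^{-m}\|f\|_\infty. \tag{15}$$

To prove this, write $\Phi=\sum_l\phi_lz^l$ in (13) for the map $\pi_j$. On $|z|=1/2$ we have $|\Phi|\le2\|f\|_\infty$, so $|\phi_l|\le2^{l+1}\|f\|_\infty$. The polynomial $\Phi_0=\sum_{l<m}\phi_lz^l$ therefore differs from $\Phi$ by at most $4\cdot2^{-m}\|f\|_\infty$ on $|z|\le1/4$.

Let $\bar\phi$ be the mean of $|\Phi_0|$ over the $m$ sample points. By (13) and the Cauchy–Schwarz inequality,
$$\bar\phi\le2m^{-1/2}\|v(f)\|_{(j)}+4\cdot2^{-m}\|f\|_\infty.$$
Discrete Fourier inversion gives $|\phi_l|4^{-l}\le\bar\phi$ for $l<m$. Hence $|\Phi_0|\le2\bar\phi$ on $|z|\le1/8$. This disc contains the hyperbolic ball of radius $1/4$, and (15) follows.

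Every point of $\mathcal X$ is within $1/4$ of some $x_j$. For large $\kappa$, (15) thus gives
$$\|f\|_\infty\le8m^{-1/2}\|v(f)\|_2. \tag{16}$$
As $m\ge128$, every $v\in\mathcal W$ has $v_i^2\le\|v\|_2^2/2$. This is (P3).

If a section $u$ of $L$ vanishes at all sensors, then (16) applied to $u\otimes u$ shows that $u=0$. Hence $\dim\mathcal U\ge\lfloor\delta(g-1)/4\rfloor$, which gives (P1).

*Step 3: Small sets expand almost as in the hyperbolic plane.* Let $O$ be the union of the open unit balls about at most $2\kappa$ of the points $x_j$. Every nonnegative Lipschitz function $\varphi$ with compact support in $O$ satisfies
$$(1-\delta/16)\int\varphi\le\int|\nabla\varphi|. \tag{17}$$

For each of these centers, put
$$\chi_j(x)=\big(e^{-\gamma\operatorname{dist}(x,x_j)}-e^{-\gamma\rho}\big)^+,\qquad\chi=\sum_j\chi_j.$$
On $O$ we have $\chi\ge1/2$ and, almost everywhere,
$$\sum_j|\nabla\chi_j|\le\gamma\big(\chi+2\kappa e^{-\gamma\rho}\big)\le2\gamma\chi.$$
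The functions $\psi_j=\chi_j/\chi$ thus form a partition of unity on $O$ with $\sum_j|\nabla\psi_j|\le4\gamma=\delta/16$.

The support of $\chi_j$ lies in an embedded hyperbolic ball. That ball carries a smooth unit vector field $\mathsf Y_j$ of divergence $1$, namely $-y\,\partial_y$ in upper half-plane coordinates. The field $\mathsf Y=\sum_j\psi_j\mathsf Y_j$ has $|\mathsf Y|\le1$ and $\operatorname{div}\mathsf Y\ge1-\delta/16$ almost everywhere on $O$. Integrating $\varphi\operatorname{div}\mathsf Y$ by parts proves (17).

*Step 4: A section cannot rise far above its background level.* Let $\tau>0$. Suppose that $|f|\le\tau$ outside the closed balls of radius $1/4$ about $N\le2\kappa$ of the points $x_j$. With $\Omega=\{|f|>\tau\}$, we claim that
$$\int_\Omega|f|^p\le KN\tau^p/\delta. \tag{18}$$

Assume that $\Omega$ is nonempty, and put $\varphi=(|f|^p-\tau^p)^+$. The function $\ln|f|$ is smooth near the support of $\varphi$. By (12) and Green's identity,
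$$p\int_\Omega|f|^p\,\big|\nabla\ln|f|\big|^2=\int\langle\nabla\varphi,\nabla\ln|f|\rangle=\beta\int\varphi.$$
Combining this with (17) and the Cauchy–Schwarz inequality,
$$(1-\delta/16)^2\Big(\int\varphi\Big)^2\le\Big(p\int_\Omega|f|^p\,\big|\nabla\ln|f|\big|\Big)^2\le p\beta\int_\Omega|f|^p\int\varphi.$$

Our choice of parameters gives
$$\frac{p\beta}{(1-\delta/16)^2}\le\frac{1+\delta/4}{1+3\delta/4}\le1-\frac\delta4.$$
Therefore
$$\int_\Omega|f|^p-\tau^p\operatorname{area}(\Omega)=\int\varphi\le(1-\delta/4)\int_\Omega|f|^p.$$
Since $\operatorname{area}(\Omega)\le KN$, this proves (18).

*Step 5: Proof of (P4).* Let $w$ have support $A$, with $1\le s=|A|\le\kappa$. Let $v(f)$ be the point of $\mathcal W$ nearest to $w$, and put $e=w-v(f)$ and $\eta=\|e\|_2$. Then
$$\|w\|_1\le\sqrt s\,\eta+\sum_{i\in A}|f(y_i)|. \tag{19}$$
If $f=0$ we are done, so assume $f\ne0$.

Call cluster $j$ *bad* if it meets $A$ or if $\|e\|_{(j)}^2>\eta^2/s$. There are at most $2s$ bad clusters. On every other cluster, $v(f)=-e$ and $\|v(f)\|_{(j)}\le\eta/\sqrt s$. By (15), Step 4 applies with $N\le2s$ and
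$$\tau=\frac{4\eta}{\sqrt{ms}}+12\cdot2^{-m}\|f\|_\infty. \tag{20}$$

By (14), every $x\in\mathcal X$ satisfies
$$|f(x)|^p\le K\tau^p+K\int_{\Omega\cap B(x,1)}|f|^p. \tag{21}$$
Together with (18), this gives $\|f\|_\infty\le(Ks/\delta)^{1+\delta}\tau\le K\kappa^4\tau$. As $2^{-m}\le\kappa^{-5}$, the last term of (20) is at most $\tau/2$ for large $\kappa$. Hence $\tau\le8\eta/\sqrt{ms}$.

Because the $x_j$ are separated, each point of $\mathcal X$ is within distance $1$ of at most $Km$ sensors. Summing (21) over $i\in A$ and using (18),
$$\sum_{i\in A}|f(y_i)|^p\le Kms\,\tau^p/\delta.$$
Since $p\le1$, the $\ell_1$ norm is at most the $\ell_p$ quasi-norm. Thus
$$\sum_{i\in A}|f(y_i)|\le\Big(\frac{Kms}{\delta}\Big)^{1+\delta}\frac{8\eta}{\sqrt{ms}}\le K\delta^{-1}\kappa^{2\delta}\sqrt{ms}\,\eta,$$
where we used $ms\le\kappa^2$ and $\delta^{-\delta}\le2$. Substituting into (19) and squaring proves (P4). ∎
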